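# Truthfulness by Levelling Down: Strategyproof $k$-Center and Capacitated Facility Location Beyond the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mechanisms without money that place $k$ facilities and assign $n$ strategic agents to them. Outside the real line, no approximation ratio independent of $n$ was known for the maximum cost with general $k$. With arbitrary capacities and $k\ge3$, no bounded ratio was known at all. We settle both questions for randomized mechanisms in unbounded metric spaces, such as the plane. Without capacities, we give a polynomial-time strategyproof $(4+\varepsilon)$-approximation for the maximum cost, for every $k$. With arbitrary capacities, and provided closed balls are compact, we obtain ratio $O(n)$ for both the social cost and the maximum cost. For the maximum cost this improves to $O(\sqrt n)$ in Euclidean space and to $2$ on the line, while on trees we prove a lower bound of $\Omega(\log k)$. Our main tool comes from equitable clustering: agents are deliberately served from farther away than necessary, so that their service distances take prescribed values.

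## 1 Introduction

In a facility location game, agents report their positions in a metric space, and a planner opens $k$ facilities. Each agent wants to be served from nearby, and will misreport if that helps her. The planner cannot use money, and looks for a rule that makes honesty optimal while approximately minimizing the total or the largest service distance [1].

We consider planners who also decide which facility serves whom, as when pupils are allocated to schools. This is the standard model when facilities have capacities [2, 3, 4]. Without capacities, such mechanisms are called *imposing* [5, 6]. Two basic questions have remained open.

1. On the line, the Equal Cost mechanism of Fotakis and Tzamos [7] has ratio $2$ for the maximum cost and $n$ for the social cost, for every $k$. Its authors ask for a counterpart in more general metric spaces [7, Section 7]. Are such ratios attainable beyond the line, at least with imposition?
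2. With capacities, bounded ratios are known only on the line, and only for two facilities or for equal capacities that sum exactly to $n$ [2, 4]. Is a bounded ratio attainable in general?

We answer both with an idea from the work of Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas on $\alpha$-equitable $k$-center [8]. They make service distances comparable by sending well-served points, including the centers themselves, to more distant centers. In its simplest form [8, Lemma 2.2], they open two points at maximum distance and assign everyone to the farther one. All service distances then agree within a factor of $2$.

That paper does not consider incentives. We show that if the choice between two far-apart centers is randomized, it can set each agent's expected distance *exactly*. This lets us remove precisely the advantage that a lie would bring.

### 1.1 Formal problem definitions

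We are given a metric space $(X,d)$, agents $N=\{1,\dots,n\}$ with $n\ge2$, and $k\ge2$ facilities. The facilities have positive integer capacities $u_1,\dots,u_k$ with $\sum_h u_h\ge n$. The problem is *uncapacitated* if every $u_h=n$.

A *solution* places each facility in $X$ and assigns every agent to a facility, respecting the capacities. Facilities may coincide. We write $f_j$ for the point at which solution $f$ serves agent $j$. For a *profile* $y\in X^n$ there are two objectives.

- **Social cost:** $\mathrm{SC}(f,y)=\sum_j d(y_j,f_j)$, with infimum $V^*(y)$.
- **Maximum cost:** $\mathrm{MC}(f,y)=\max_j d(y_j,f_j)$, with infimum $R^*(y)$.

Note that $V^*\le nR^*$. We omit $y$ when it is clear.

A *lottery* $\mu$ is a finitely supported distribution over solutions. We write
$$d_j(x,\mu)=\mathbb E_{f\sim\mu}\,d(x,f_j),\qquad \mathrm{MC}(\mu)=\mathbb E_{f\sim\mu}\,\mathrm{MC}(f,y).$$
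The function $d_j(\cdot,\mu)$ is $1$-Lipschitz.

A *mechanism* $M$ maps profiles to lotteries. It is *strategyproof* if for all $j\in N$, $x\in X$ and $y\in X^n$,
$$d_j\big(x,M(y)\big)\ \ge\ d_j\big(x,M(x,y_{-j})\big),$$
where $(x,y_{-j})$ is $y$ with $y_j$ replaced by $x$. It has *ratio* $\alpha$ for an objective if, on every profile, the expected objective is at most $\alpha$ times the optimum.

#### 1.1.1 The structure of the metric space

Our positive results use the following assumption.

**Assumption 1.1.** The space $X$ has infinite diameter.

For capacities we also require $X$ to be *proper*, meaning that closed balls are compact. This is used only to ensure that optimal solutions exist. Both conditions hold in $\mathbb R^m$ with any norm, and in infinite, connected, locally finite graphs with unit edges.

### 1.2 Contributions and discussion of the results

In Section 2 we first identify two obstacles. One is that facilities must sometimes be opened where no agent is.

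**Theorem 1.2.** *Let $n\ge2k$. There is an unbounded tree on which every strategyproof mechanism for the uncapacitated problem that opens facilities only at reported locations has ratio at least $n/(2k)$ for the maximum cost.*

The other is that capacities rule out a constant ratio.

**Theorem 1.3.** *There is an unbounded proper tree with the following property. For infinitely many $k$, there are $n=k^{O(1)}$ and capacities for which every strategyproof mechanism has ratio at least $\frac18\log_{17}k$ for the maximum cost.*

We then develop our levelling tool. In Section 3 we use it to answer the first question.

**Theorem 1.4.** *Under Assumption 1.1, for every $k\ge2$ and $\varepsilon\in(0,1)$, the uncapacitated problem has a strategyproof mechanism with ratio $4+\varepsilon$ for the maximum cost and $(1+\varepsilon)n$ for the social cost. Every agent's expected distance is at most $(2+\varepsilon)R^*$. The mechanism runs in polynomial time, given access to distances and to one sufficiently distant point.*

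Even without incentives, a ratio below $2$ for the maximum cost is NP-hard [9]. Like Equal Cost, the theorem covers concave costs: if $c$ is increasing, concave and unbounded with $c(0)=0$, then $c\circ d$ is again an unbounded metric.

In Section 4 we answer the second question, with a mechanism that is almost perfectly equitable.

**Theorem 1.5.** *Let $X$ be unbounded and proper. For every $k\ge2$, all capacities and every $\varepsilon\in(0,1)$, there is a strategyproof mechanism such that:*

1. *every agent's expected distance lies between $(1-\varepsilon)V^*$ and $(1+\varepsilon)V^*$;*
2. *the ratio is $(1+\varepsilon)n$ for the social cost and $(3+\varepsilon)n$ for the maximum cost;*
3. *with probability at least $1-\varepsilon$, the output minimizes the social cost.*

**Theorem 1.6.** *For every $k\ge2$ and all capacities, there are strategyproof mechanisms with the following ratios:*

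1. *in Euclidean space of any dimension, $4\sqrt{2n}+1$ for the maximum cost and $n+1$ for the social cost;*
2. *on the line, $2$ for the maximum cost and $n/2$ for the social cost.*

These results have limits. Equal Cost is group strategyproof and lets agents use their nearest facility. Theorem 1.4 provides neither, so it answers the question of [7] only in the imposing model. Levelling relies on agents minimizing expected cost, because it sends some of them very far with small probability. We leave open bounded spaces, and the gap between $\log k$ and $n$ for the capacitated maximum cost.

### 1.3 Related work

When agents choose their own facility, deterministic anonymous mechanisms have unbounded ratio for $k\ge3$, even on the line [10]. The Proportional mechanism has social-cost ratio $4$ for two facilities in any metric [11]. Recent progress on several facilities [12, 13, 14] also concerns the social cost. For the maximum cost of a single facility, no constant below $2$ is possible uniformly over Euclidean spaces [15].

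Imposition was introduced by Nissim, Smorodinsky and Tennenholtz [5], who obtain additive guarantees. Fotakis and Tzamos [6] show that an imposing version of Proportional is strategyproof for all $k$, with social-cost ratio at most $4k$. It opens facilities at reported locations, so Theorem 1.2 applies to it.

The result closest to Theorem 1.4 is due to Fotakis, Tzamos and Zampetakis [16]. They make the greedy $k$-center algorithm [9] truthful using an oracle that *verifies* the locations of the selected agents. We use their observation that unselected agents do not affect the greedy algorithm, but we need no verification.

For capacities on the line, Aziz et al. [2] obtain bounded ratios for two facilities. Walsh [3] shows that with three or more, strategyproofness is incompatible with anonymity and Pareto optimality. Auricchio, Wang and Zhang [4] obtain ratios $2$ and about $n/2$ for equal capacities with no spare capacity. These results concern deterministic mechanisms.

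Several of our ingredients are borrowed. Absorbing small errors with a strictly truthful component is the method of [5], and goes back to virtual implementation [17]. Degraded service as a substitute for payment is known as money burning [18]. There the ability to degrade service is assumed, whereas we must build it from shared facilities whose effect on an agent depends on her private location. The surcharges in Section 4 are those of Groves [19]. Theorem 1.6(2) is a direct adaptation of Equal Cost.

## 2 Structural properties of the problem

We begin with the two lower bounds.

*Proof of Theorem 1.2.* Glue $n$ half-lines at their origins, and put one agent on each, at distance $1$ from the origin. At most $k$ agents are served at their own reports. Hence some agent $j$ is served at her report with probability at most $k/n$.

Fix the other agents. For $\lambda\ge2$, let $p(\lambda)$ be the probability that $j$ is served at her report when she reports the point of her half-line at distance $\lambda$ from the others. Thus $p(2)\le k/n$.

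Suppose she is at $\lambda$ and reports $(1+h)\lambda$, with $0<h<1$. Writing $p'=p((1+h)\lambda)$, strategyproofness gives
$$(1-p(\lambda))\lambda\le p'h\lambda+(1-p')\lambda,$$
so $p'\le p(\lambda)/(1-h)$. Apply this $s$ times starting from $2$, with $(1+h)^s=\lambda/2$, and let $s\to\infty$. We obtain $p(\lambda)\le p(2)\lambda/2$.

At $\lambda=n/k$ we therefore have $p(\lambda)\le1/2$, and her expected distance is at least $n/(2k)$. Facilities at her location and at the origin show that $R^*\le1$. ∎

*Proof of Theorem 1.3.* Let $X$ be the infinite rooted tree with unit edges in which every vertex has $17$ children. Fix $L\ge2$. For $1\le\ell\le L$ put
$$m_\ell=30L\cdot17^{2(L-\ell)},\qquad n_\ell=17^\ell m_\ell,\qquad n=\sum_{\ell=1}^L n_\ell .$$
There are $17^{\ell-1}$ facilities of *type* $\ell$, each of capacity $34m_\ell$. Their total capacity is $2n_\ell$. Note that $k=(17^L-1)/16$, $n_{\ell+1}=n_\ell/17$ and $n\le17^Ln_L$.

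Place the agents independently, choosing each vertex of depth $\ell\in\{1,\dots,L\}$ with probability $m_\ell/n$. Call the profile *typical* if, for every $\ell$, each vertex of depth $\ell$ holds fewer than $2m_\ell$ agents. By the Chernoff and union bounds, the probability $\delta$ of an atypical profile satisfies
$$\delta\le2\cdot17^Le^{-10L}\le17^{-L}/8 .$$

The *branch* of a vertex $v$ is the component containing $v$ after its parent is deleted. An agent at $v$ is *lucky* if she is served inside the branch of $v$. We bound the expected number of lucky agents at depth $\ell$ in three parts.

- There are fewer than $17^\ell/16$ facilities of type at most $\ell$. Each lies in at most one branch of depth $\ell$. In a typical profile they serve at most $2m_\ell\cdot17^\ell/16=n_\ell/8$ lucky agents of that depth.
- Facilities of type greater than $\ell$ have total capacity at most $2n_\ell/16=n_\ell/8$.
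- Atypical profiles contribute at most $\delta n\le n_\ell/8$.

The expected number is therefore at most $3n_\ell/8$.

Now draw a random profile and move a uniformly random agent to a given vertex $v$. Let $C(v)$ be her expected distance, and $p(v)$ the probability that she is lucky. By independence, the expectation just bounded equals $m_\ell\sum_v p(v)$, summed over depth $\ell$. So $p$ averages at most $3/8$ on each depth $1,\dots,L$.

Let $w$ be the parent of $v$. A point outside the branch of $v$ is closer to $w$ than to $v$ by exactly $1$. A point inside is farther from $w$ by at most $1$. An agent at $w$ cannot gain by reporting $v$, so
$$C(w)\le C(v)-(1-p(v))+p(v).$$
Hence the average of $C$ grows by at least $1/4$ per level. Some vertex $v$ of depth $L$ has $C(v)\ge L/4$.

After one agent of a typical profile moves to $v$, we have $R^*\le1$: put the type-$\ell$ facilities on the vertices of depth $\ell-1$, and serve every agent at her parent. In all cases $R^*\le L$, by placing every facility at the root. Thus $\mathbb E R^*\le1+\delta L\le2$, and the ratio is at least $L/8$. ∎

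We now turn to levelling. Call $T\subseteq N$ *detachable* if the facilities can be split into two possibly empty groups, with total capacities at least $|T|$ and at least $n-|T|$. We can then serve $T$ at any one point and $N\setminus T$ at any other.

Let $K\subseteq[0,1]^n$ be the convex hull of the indicator vectors of detachable sets. Without capacities, $K=[0,1]^n$. Since $K$ is convex and contains $0$, we have $aK+bK=(a+b)K$ and $aK\subseteq(a+b)K$ for $a,b\ge0$. Write $\mathbf 1$ for the all-ones vector and $e_j$ for the unit vectors.

**Lemma 2.1.** *For distinct $i,j\in N$ we have $\mathbf 1-e_j\in2K$ and $\mathbf 1-e_i-e_j\in nK$. Moreover, $\frac12\mathbf 1$ is an interior point of $K$.*

*Proof.* Detachability depends only on size and is preserved by complements. Separating the first facility from the others shows that the size $\min(u_1,n-1)$ is detachable. So there is $t$ with $1\le t\le n/2$ such that sizes $t$ and $n-t$ are detachable.

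The sets of size $n-t$ that avoid $j$ have average indicator $\frac{n-t}{n-1}(\mathbf 1-e_j)$. The coefficient is at least $1/2$, which proves the first claim.

The second claim is trivial for $n=2$. For $n\ge3$ we have $t\le n-2$, and the sets of size $t$ avoiding $i$ and $j$ have average indicator $\frac t{n-2}(\mathbf 1-e_i-e_j)$.

Finally, the vectors $\mathbf 1-e_j$ are linearly independent, so $K$ has nonempty interior. Since $K$ is symmetric about $\frac12\mathbf 1$, that point is interior. ∎

The next lemma is our exact, randomized counterpart of the two-center assignment of [8].

**Lemma 2.2.** *Let Assumption 1.1 hold. Let $y$ be a profile, $\mu$ a lottery, $\eta\in(0,1)$ and $Q>0$. Suppose that $P/Q$ is an interior point of $K$. Then there are $\theta\in(0,\eta]$ and a lottery $\nu$ such that*
$$\theta\big(d_j(y_j,\nu)-d_j(y_j,\mu)\big)=P_j\quad\text{for all }j,\qquad\theta\,\mathrm{MC}(\nu)\le(1+\eta)Q .$$

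*Proof.* Let $v=P/Q$. Choose $\gamma\in(0,1]$ such that every vector within $\gamma$ of $v$ in the maximum norm lies in $K$. Put
$$z_0=y_1,\qquad a_j=d(y_j,z_0),\qquad m_j=d_j(y_j,\mu),$$
and let $\Delta$ be the largest of all the $a_j$ and $m_j$. Choose $z_1\in X$ with
$$D:=d(z_0,z_1)>\max\{5\Delta/\gamma,\ Q/\eta,\ \Delta/\eta\},\tag{1}$$
and set $\theta=Q/D\le\eta$.

Let $b_j=d(y_j,z_1)-a_j$. By the triangle inequality, $0<D-2\Delta\le b_j\le D$. Define $q_j=(v_jD+m_j-a_j)/b_j$. Then
$$|q_j-v_j|=\frac{|v_j(D-b_j)+m_j-a_j|}{b_j}\le\frac{3\Delta}{D-2\Delta}\le\gamma .$$
Hence $q\in K$, and there is a random detachable set $T$ with $\Pr[j\in T]=q_j$.

Let $\nu$ serve $T$ at $z_1$ and everyone else at $z_0$. Then $d_j(y_j,\nu)=a_j+q_jb_j=m_j+v_jD$, which gives the first claim. Every service distance under $\nu$ is at most $D+\Delta\le(1+\eta)D$, which gives the second. ∎

Lemma 2.2 is exact only at the reported locations, so a liar may suffer less than intended. We cover the difference by requiring a margin.

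A *plan* specifies, for each profile $y$, a lottery $\mu_y$ and a vector $P(y)$ of *surcharges*. Surcharges are only bookkeeping, and no money is paid. The *bill* of agent $j$ with true location $x$ is
$$B_j(x,y)=d_j(x,\mu_y)+P_j(y).$$
Her *truthful bill* is $B_j(y_j,y)$. The plan is *$\sigma$-strict* if for all $j,x,y$,
$$B_j(x,y)\ge B_j\big(x,(x,y_{-j})\big)+\sigma\,d(x,y_j).$$

**Theorem 2.3.** *Let Assumption 1.1 hold. Consider a $\sigma$-strict plan, $0<\sigma\le1$, with $P(y)\in Q(y)K$ for some $Q(y)\ge0$. Let $g:X^n\to\mathbb R_{\ge0}$ be $1$-Lipschitz in each coordinate, and suppose that $g(y)=0$ implies $P(y)=0$. Then for every $\eta\in(0,\sigma/3]$ there is a strategyproof mechanism $M$ such that, for all $y$:*

1. *$d_j(y_j,M(y))=B_j(y_j,y)+\eta g(y)$ for every $j$;*
2. *$\mathrm{MC}(M(y))\le\mathrm{MC}(\mu_y)+(1+\eta)\big(Q(y)+2\eta g(y)\big)$;*
3. *$M(y)$ draws from $\mu_y$ with probability at least $1-\eta$.*

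*Proof.* If $g(y)=0$, take $\theta=0$ and $\nu=\mu_y$. Otherwise let $P'=P(y)+\eta g(y)\mathbf 1$ and $Q'=Q(y)+2\eta g(y)$. Then $P'/Q'$ is a convex combination of a point of $K$ and $\frac12\mathbf 1$, with positive weight on the latter. By Lemma 2.1 it is interior, so Lemma 2.2 applied to $\mu_y,P',Q'$ supplies $\theta$ and $\nu$.

In both cases set $M(y)=(1-\theta)\mu_y+\theta\nu$. Properties 1–3 follow directly.

For strategyproofness, write
$$d_j(x,M(y))=d_j(x,\mu_y)+\theta\big(d_j(x,\nu)-d_j(x,\mu_y)\big).$$
The last term is $2\eta$-Lipschitz in $x$, and equals $P_j(y)+\eta g(y)$ at $x=y_j$. With $y'=(x,y_{-j})$ we get
$$\begin{aligned}
d_j(x,M(y))&\ge B_j(x,y)+\eta g(y)-2\eta\,d(x,y_j)\\
&\ge B_j(x,y')+\eta g(y')+(\sigma-3\eta)\,d(x,y_j)\\
&\ge d_j(x,M(y')).
\end{aligned}$$
The last step uses property 1 at $y'$. ∎

The proof does not require $\theta$ or $\nu$ to depend on the profile in any regular way.

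## 3 A constant-factor mechanism for the uncapacitated problem

If $n\le k$, every agent is served at her report, so assume $n>k$.

For an agent $a$, the *greedy run from $a$* [9] first selects $a$. It then repeatedly selects the unselected agent whose report is farthest from those already selected, breaking ties by smallest index. It stops at $k$ agents. The distance of an agent from the earlier selections, at the time she is selected, is her *insertion distance*.

**Observation 3.1.** Insertion distances do not increase during a run. Deleting an agent who is never selected does not change the run.

**Observation 3.2.** If $k+1$ agents have reports at pairwise distance at least $r$, then $r\le\min(2R^*,V^*)$, because two of them share a facility in every solution.

For $j\ne a$, perform the greedy run from $a$ without agent $j$. Let $S^a_j$ be the set of selected reports and $r^a_j$ the last insertion distance. Define
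$$c^a_j(x)=\min\{d(x,S^a_j),\ r^a_j\}.$$
This function is $1$-Lipschitz and does not depend on $y_j$. Agent $j$ and the $k$ selected agents are at pairwise distance at least $c^a_j(y_j)$, so
$$c^a_j(y_j)\le\min(2R^*,V^*).\tag{2}$$

Selected agents are privileged, since they are served at distance zero. Our plan levels them down to the service they would get from the centers chosen without them, capped at $r_j^a$.

> **Algorithm 1: The plan without capacities**
>
> 1. Choose $a\in N$ uniformly at random, and perform the greedy run from $a$.
> 2. Serve each selected agent at her own report. Serve each other agent at the selected report nearest to her report.
> 3. Give each selected agent $j\ne a$ the surcharge $c^a_j(y_j)$, and everyone else $0$.
> 4. Let $\mu_y$ be the resulting lottery, and $P(y)$ the surcharge vector averaged over $a$.

**Lemma 3.3.** *This plan is $\frac1n$-strict. Every truthful bill is at most $\min(2R^*,V^*)$, and $\mathrm{MC}(\mu_y)\le2R^*$.*

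*Proof.* Fix $j$ and condition on some $a\ne j$. We claim that her bill at true location $x$ is at least $c^a_j(x)$, with equality when $y_j=x$.

- Suppose she is selected. Her bill is $d(x,y_j)+c^a_j(y_j)$, and the claim follows from the Lipschitz property.
- Suppose she is not selected. By Observation 3.1 she is served at a point of $S^a_j$, so her bill is at least $d(x,S^a_j)\ge c^a_j(x)$. She was passed over at the last step, so $d(y_j,S^a_j)\le r^a_j$. When $y_j=x$, her bill is therefore $d(x,S^a_j)=c^a_j(x)$.

If instead $a=j$, her bill is $d(x,y_j)$, and it is $0$ when she is truthful. This case has probability $1/n$, which proves strictness.

Both upper bounds follow from (2), since each agent is served at distance $0$ or $c^a_j(y_j)$ from her report. ∎

*Proof of Theorem 1.4.* For a partition of $N$ into $k+1$ nonempty groups, consider the smallest distance between reports in different groups. Let $g(y)$ be its maximum over all such partitions.

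The function $g$ is $1$-Lipschitz in each coordinate, and $g\le\min(2R^*,V^*)$ by Observation 3.2. The graph joining reports at distance at most $g$ has at most $k$ components, so $R^*\le ng$. In particular, $g=0$ implies $P=0$ by (2).

Apply Theorem 2.3 with $Q=\max_jP_j\le2R^*$ and $\eta=\min\{1/(3n),\varepsilon/8\}$. Every agent's expected distance is at most $(1+\eta)\min(2R^*,V^*)$. This gives the individual bound and the social-cost ratio. The expected maximum cost is at most
$$2R^*+(1+\eta)(2+4\eta)R^*\le(4+8\eta)R^*\le(4+\varepsilon)R^*.$$

For the running time, the plan needs $O(n^2)$ greedy runs, and $g$ is the length of the $k$-th longest edge of a minimum spanning tree on the reports. In Lemma 2.2 the set $K$ is the cube. We may therefore take $\gamma=\eta g/(Q+2\eta g)$, and $T=\{j:q_j\ge\tau\}$ for a uniform $\tau\in[0,1]$. Since $Q\le2ng$, the threshold in (1) is $O(n^2+n/\varepsilon)$ times the diameter of the reports. ∎

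## 4 Mechanisms for arbitrary capacities

Here we level all agents to the same value, so that their interests coincide. Throughout this section, $X$ is unbounded and proper. The first lemma supplies the margin that Theorem 2.3 needs.

**Lemma 4.1.** *Let $(\mu^0,P^0)$ be a $0$-strict plan. Suppose that on every profile all truthful bills equal some $U$ with $0\le U\le V^*$, and that $P^0\in2UK$. Then for every $\varepsilon\in(0,1)$ there is a strategyproof mechanism such that:*

1. *every agent's expected distance is within $\varepsilon V^*$ of $U$;*
2. *the expected maximum cost is at most $\mathrm{MC}(\mu^0)+2U+\varepsilon V^*$;*
3. *it draws from $\mu^0$ with probability at least $1-\varepsilon$.*

*Proof.* For $a\in N$, let $f^a$ minimize the social cost among solutions that serve $a$ at $y_a$, and let $V_a$ be its cost. A minimizer exists because there are finitely many assignments and $X$ is proper.

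Moving $a$'s facility in an optimal solution to $y_a$ adds at most $V^*$ to each other agent's distance. Hence $V_a\le nV^*$. Define
$$P^a=\sum_{i\ne a}d(y_i,f^a_i)\,(\mathbf 1-e_a-e_i).$$
By Lemma 2.1, $P^a\in n^2V^*K$.

Consider the plan $(f^a,P^a)$. The bill of an agent $j\ne a$ at $x$ is $\mathrm{SC}(f^a,(x,y_{-j}))$. The set of solutions over which $f^a$ is optimized does not depend on $y_j$. So this bill is at least $V_a(x,y_{-j})$, with equality when $y_j=x$. The bill of agent $a$ is $d(x,y_a)$.

Let $\sigma=\varepsilon/(4n^3)$. Average the plans, with weight $\sigma$ on each $(f^a,P^a)$ and weight $1-n\sigma$ on $(\mu^0,P^0)$. The result is $\sigma$-strict. Its surcharges lie in $QK$ for $Q=2U+\frac\varepsilon4V^*$, and they vanish when $V^*=0$.

Apply Theorem 2.3 with $g=V^*$, which is $1$-Lipschitz in each coordinate, and with $\eta=\sigma/3\le\varepsilon/96$. Agent $j$ has expected distance
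$$(1-n\sigma)U+\sigma\sum_{a\ne j}V_a+\eta V^*.$$
This is within $(n^2\sigma+\eta)V^*\le\varepsilon V^*$ of $U$. The expected maximum cost is at most
$$\mathrm{MC}(\mu^0)+n^2\sigma V^*+(1+\eta)(Q+2\eta V^*)\le\mathrm{MC}(\mu^0)+2U+\Big(\frac\varepsilon8+\frac\varepsilon2+6\eta\Big)V^*,$$
which proves the second claim. The third follows from $(1-\eta)(1-n\sigma)\ge1-\varepsilon$. ∎

*Proof of Theorem 1.5.* Let $\mu^0$ be a single solution $f$ of minimum social cost, and let
$$P^0=\sum_id(y_i,f_i)\,(\mathbf 1-e_i).$$
The bill of agent $j$ at $x$ is $\mathrm{SC}(f,(x,y_{-j}))\ge V^*(x,y_{-j})$, with equality when $y_j=x$. So the plan is $0$-strict with $U=V^*$. Lemma 2.1 gives $P^0\in2V^*K$, and clearly $\mathrm{MC}(\mu^0)\le V^*$. The theorem follows from Lemma 4.1 and $V^*\le nR^*$. ∎

This mechanism solves an NP-hard problem, and that cannot be avoided. Any mechanism with bounded ratio must find a zero-cost solution whenever one exists. Taking the capacities to be the numbers of a 3-Partition instance, and placing the agents in equal co-located groups, shows that this task is NP-hard.

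### 4.1 Cases with better ratios

In Euclidean space, a local pair of centers already does much of the levelling.

*Proof of Theorem 1.6(1).* For a solution $f$ and a vector $w$, consider the lottery that translates all facilities by $w$ or by $-w$, each with probability $1/2$. Agent $i$ at $x$ then has expected distance $\|w\|+\xi_i(x)$, where
$$\xi_i(x)=\tfrac12\big(\|x-f_i-w\|+\|x-f_i+w\|\big)-\|w\|.$$
The triangle inequality gives $\xi_i(x)\ge0$ and $\|x-f_i\|\le\|w\|+\xi_i(x)$. Hence the minimum
$$U(y)=\min_{f,w}\Big(\|w\|+\sum_i\xi_i(y_i)\Big)$$
is attained. Let $\mu^0$ be the lottery of a minimizing pair, and let $P^0=\sum_i\xi_i(y_i)(\mathbf 1-e_i)$. By Lemma 2.1, $P^0\in2UK$.

The bill of agent $j$ at $x$ is the objective value of this pair on the profile $(x,y_{-j})$. So the plan is $0$-strict, and all truthful bills equal $U$. Each realized distance is at most twice its expectation, so $\mathrm{MC}(\mu^0)\le2U$.

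Taking $w=0$ gives $U\le V^*$, and in particular $U=0$ when $R^*=0$. If $R^*>0$, take $f$ of maximum cost $R^*$ and $\|w\|=R^*\sqrt{n/2}$. By the parallelogram law,
$$\xi_i(y_i)\le\sqrt{(R^*)^2+\|w\|^2}-\|w\|\le\frac{(R^*)^2}{2\|w\|}.$$
It follows that $U\le\sqrt{2n}\,R^*$.

Apply Lemma 4.1 with $\varepsilon=1/n$. The expected maximum cost is at most $4U+V^*/n\le(4\sqrt{2n}+1)R^*$. The expected social cost is at most $nU+V^*\le(n+1)V^*$. ∎

On the line the local pair levels exactly, as in [7], and no distant point is needed.

*Proof of Theorem 1.6(2).* Let $\ell(y)$ be the least length for which some assignment respects the capacities and has each facility's agents inside an interval of that length. Fix such an assignment, with intervals of length exactly $\ell(y)$. Toss one fair coin, and open all facilities at the left endpoints or all at the right endpoints of their intervals. Unused facilities are placed arbitrarily.

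Every truthful agent has expected distance $\ell/2$ and realized distance at most $\ell$. In every solution, two agents at distance at least $\ell$ share a facility, unless $\ell=0$. So $R^*\ge\ell/2$ and $V^*\ge\ell$, which gives both ratios.

Suppose agent $j$ is at $x$, reports $y_j$, and is assigned the interval $I$. Her expected distance is $\ell(y)/2+d(x,I)$. Extending $I$ to contain $x$ shows that $\ell(x,y_{-j})\le\ell(y)+d(x,I)$. Her expected distance is therefore at least $\ell(x,y_{-j})/2$, which is what she gets by reporting $x$. ∎
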